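\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[margin=2.7cm]{geometry}
\usepackage[authoryear,round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\pr}{\operatorname{\mathsf{P}}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\tree}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Log-concavity and worst-case extremes of Markov trees\\ with max-stable edges}
\author{Claude}
\date{Autonomous unpublished manuscript}
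\maketitle

\begin{abstract}
Bivariate max-stable distributions can be joined along a tree into a Markov random field. If $F$ is its distribution function on the Fr\'echet scale, the limit of $F(t\bm{x})^t$ as $t\to\infty$ has been proposed as a substitute for an unknown max-stable distribution with the same margins on the edges. We ask what happens for the other values of $t$. We show that $F(t\bm{x})^t$ is monotone in $t$ and that its limit as $t\to0$ is the pointwise minimum of all max-stable distribution functions with these margins. The lower tail of the Markov tree thus gives the exact worst case for the probabilities that its upper tail is used to approximate. This worst case is the value of a convex program with one variable per node, and on a path it is itself max-stable. The proofs represent the Markov tree by exponential measures on convex cones, which yields a Brunn--Minkowski inequality. We also prove that logexp-concave copulas are closed under the Markov product, and that the finite-level extremal index of a Markov chain with max-stable transitions is monotone in the level. No smoothness is assumed.
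\end{abstract}

\section{Introduction}
\label{sec:intro}

The probability that at least one of many variables is extreme depends on their whole joint tail, whereas data often support the estimation of little more than its bivariate margins. Graphical models supply the missing information through conditional independence. For extremes, this approach was developed for Markov chains by \citet{S92} and \citet{P94}, and for trees and other graphs by \citet{S20}, \citet{EH20} and \citet{EV22}.

\citet{HPS24} turned it into an approximation scheme. Starting from a max-stable distribution $G$ with unit-Fr\'echet margins and a tree, they form the Markov tree $\bm{Y}$ that agrees with $G$ on each edge, and they replace $G$ by
\[
G_M(\bm{x})=\lim_{t\to\infty}\pr(\bm{Y}\le t\bm{x})^t .
\]
The limit is needed because max-stability and conditional independence are rarely compatible \citep{PS16}. Once it has been taken, $\bm{Y}$ plays no further part.

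In this paper we ask how $\pr(\bm{Y}\le t\bm{x})^t$ depends on $t$, and what lies at the other end of the scale. The answer (Theorem~\ref{thm:main}) is that it is non-decreasing in $t$, and that
\begin{equation}
\label{eq:headline}
\lim_{t\to0}\pr(\bm{Y}\le t\bm{x})^t=\min\left\{G'(\bm{x}) : G' \text{ is max-stable and agrees with $G$ on the edges}\right\}.
\end{equation}
The left-hand side concerns simultaneously \emph{small} values of one conditionally independent model. The right-hand side concerns \emph{large} values, and no conditional independence is imposed on $G'$. One consequence is that $G_M$ is conservative for all $G'$ and all thresholds only if $\bm{Y}$ was max-stable to begin with.

Behind these facts is a convex structure. When the edges are max-linear, $1/\bm{Y}$ is a concave image of an exponential measure on a polyhedral cone, obtained by gluing orthants along rays (Theorem~\ref{thm:cone}). For arbitrary max-stable edges, it follows that the law of $1/\bm{Y}$ satisfies the Brunn--Minkowski inequality on upper sets (Theorem~\ref{thm:BM}). This gives the monotonicity, while linear programming duality in the same cone produces the minimizer in~\eqref{eq:headline}. In particular, the copula $C$ of $\bm{Y}$ is logexp-concave, meaning that $\log C(e^{-y_1},\ldots,e^{-y_d})$ is concave. \citet{HS11} introduced this property to obtain convex chance constraints. By a separate argument we show that their whole class is closed under the Markov product of \citet{DNO92} and its multivariate version (Theorem~\ref{thm:closure}).

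Each side of~\eqref{eq:headline} has its own literature. The left-hand side belongs to the geometric theory of extremes. When densities exist and behave regularly, such rates are minima of a gauge function \citep{NW22}, which was computed for vines of inverted max-stable pairs by \citet{SWT21} and for block graphs by \citet{PW26}. The function $h$ below is that gauge function, and Proposition~\ref{pro:gamma} is a non-asymptotic version of their calculation that needs no density. As to the right-hand side, the classical bound from pairs on a tree is that of \citet{H76} and \citet{W82}, which can be off by an unbounded factor here (Example~\ref{eg:HR}). For a star, our formula amounts to the bound of \citet{LR76} on an expected maximum. Sharp tree bounds for Bernoulli variables are given by \citet{PN21}, and sharp bounds on stable tail dependence functions from extremal coefficients by \citet{MS27}. We prescribe entire bivariate max-stable margins on an arbitrary tree. Related work on Markov products includes \citet{SS21} for tail dependence functions and \citet{AR24} for dependence orders. To our knowledge, the log-concavity, the sharp bound and the identity~\eqref{eq:headline} are new.

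Section~\ref{sec:prelim} fixes the notation. Log-concavity is the subject of Section~\ref{sec:logconcave}, and the two limits that of Section~\ref{sec:limits}. Section~\ref{sec:app} applies the results to the extremal index. The proofs are collected in Appendix~\ref{sec:proofs}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Multivariate extreme value theory}

Let $V=\{1,\ldots,d\}$ with $d\ge2$. Operations on vectors and inequalities between them are meant componentwise. The max-stable distribution functions with unit-Fr\'echet margins are the functions $\exp\{-\ell(1/\bm{x})\}$, where
\begin{equation}
\label{eq:stdf}
\ell(\bm{y})=\E\Big(\max_{v\in V}y_vZ_v\Big),\qquad \bm{y}\in[0,\infty)^d,
\end{equation}
for a non-negative random vector $\bm{Z}$ with $\E(Z_v)=1$ for all $v$ \citep[Chapter~8]{B04}. Such an $\ell$ is called a stable tail dependence function. It is convex, homogeneous and non-decreasing, and it lies between $\max_v y_v$ and $\sum_v y_v$. One may take $\sum_vZ_v=d$, so the set of these functions is compact for locally uniform convergence. We call $\ell$ \emph{max-linear} if $\bm{Z}$ can be chosen to take finitely many values. Conditioning $\bm{Z}$ on finite $\sigma$-fields shows that the max-linear functions are dense.

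\subsection{Markov trees with max-stable edges}

Let $\tree=(V,E)$ be a tree, with $E$ a set of unordered pairs, and let $E_u$ be the set of edges directed away from the node $u$. Each edge $\{a,b\}$ carries a bivariate stable tail dependence function $\ell_{ab}(x,y)=\ell_{ba}(y,x)$, with tail dependence coefficient $\lambda_{ab}=2-\ell_{ab}(1,1)$. Write $\dot\ell_{ab}$ for the right-hand derivative in the first argument. The increment $M_{ab}\ge0$ is a random variable with distribution function $x\mapsto\dot\ell_{ab}(x,1)$. It satisfies $\E(M_{ab})\le1$ and
\begin{equation}
\label{eq:M}
\ell_{ab}(x,y)=x+y-\E\{\min(x,yM_{ab})\}.
\end{equation}

Throughout, $\bm{Y}$ is the Markov tree on $\tree$ whose adjacent pairs have distribution functions $\exp\{-\ell_{ab}(1/x,1/y)\}$. Its law is built by attaching one leaf at a time, conditionally independently of the earlier nodes given its neighbour. The vector $\bm{S}=1/\bm{Y}$ has unit exponential margins. For each $x>0$ and almost every $s>0$,
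\begin{equation}
\label{eq:kernel}
\pr(S_b>x\mid S_a=s)=e^{s-\ell_{ab}(s,x)}\,\dot\ell_{ab}(s,x).
\end{equation}
Our object of study is the family
\[
\ell_t(\bm{y})=-t\log\pr(\bm{S}\ge\bm{y}/t),\qquad t>0,\quad \bm{y}\in[0,\infty)^d,
\]
so that $\pr(\bm{Y}\le t\bm{x})^t=\exp\{-\ell_t(1/\bm{x})\}$. For integer $t$, it describes the normalized maximum of $t$ independent copies of $\bm{Y}$.

Let $\LL$ be the set of $d$-variate stable tail dependence functions having margin $\ell_{ab}$ on every edge $\{a,b\}$. By \citet[Propositions~1 and~2 and Corollary~1]{HPS24}, who build on \citet{S20}, the limit $\ell^M=\lim_{t\to\infty}\ell_t$ exists, belongs to $\LL$, and equals
\begin{equation}
\label{eq:ellM}
\ell^M(\bm{y})=\sum_{i=1}^d\E\Big\{\Big(y_i-\max_{j>i}y_j\Theta_{ij}\Big)_+\Big\}.
\end{equation}
Here $\Theta_{ij}$ is the product of the increments along the path from $i$ to $j$, the increments of different edges are independent, and an empty maximum is zero. This is the stable tail dependence function of $G_M$.

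\section{Log-concavity of the Markov tree}
\label{sec:logconcave}

\subsection{Cone construction}

\begin{definition}
\label{def:cone}
A \emph{marked cone} indexed by a finite set $U$ consists of a polyhedral convex cone $K$ with non-empty interior in a finite-dimensional space $\XX$, a linear form $c$ that is positive on $K\setminus\{0\}$, and marks $k_v\in K$ with $c(k_v)=1$ for $v\in U$. Put
\[
\phi_v(x)=\max\{r\ge0: x-rk_v\in K\},\qquad x\in K.
\]
The marked cone \emph{represents} the law of $\bm\phi(X)=(\phi_v(X),v\in U)$, where $X$ has density proportional to $e^{-c(x)}$ on $K$.
\end{definition}

Each $\phi_v$ is concave because $K$ is convex. Moreover,
\begin{equation}
\label{eq:translate}
\{\phi_v\ge r\}=rk_v+K\quad(r\ge0),\qquad \pr(X\in x+K)=e^{-c(x)}\quad(x\in K).
\end{equation}
Hence $\phi_v(X)$ is unit exponential, and joint survival probabilities are measures of intersections of translates of $K$.

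A max-linear edge $e=\{a,b\}$ has $\ell_{ab}(x,y)=\sum_{i=1}^{n_e}\max(\alpha^{e,a}_ix,\alpha^{e,b}_iy)$ for two probability vectors $\alpha^{e,a}$ and $\alpha^{e,b}$. By~\eqref{eq:translate}, the law of $(S_a,S_b)$ is represented by the orthant $[0,\infty)^{n_e}$ with $c(z)=\sum_iz_i$ and with these two vectors as marks.

\begin{theorem}
\label{thm:cone}
If all edges are max-linear, the law of $\bm{S}$ is represented by a marked cone. It comes with linear maps $\iota_e:\R^{n_e}\to\XX$, $e\in E$, such that
\begin{equation}
\label{eq:iota}
\iota_e\big([0,\infty)^{n_e}\big)\subseteq K,\qquad c(\iota_ez)=\sum_iz_i,\qquad \iota_e\alpha^{e,v}=k_v\quad(v\in e).
\end{equation}
\end{theorem}

In terms of the cross-sections $K\cap\{c=1\}$, each edge is a simplex with two marked points. Conditional independence given a node corresponds to the free sum of polytopes: they are placed in complementary affine subspaces through the common mark, and one takes the convex hull.

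\subsection{A Brunn--Minkowski inequality}

A set $A\subseteq[0,\infty)^d$ is an \emph{upper set} if $A+[0,\infty)^d\subseteq A$. From now on the edges are arbitrary max-stable distributions.

\begin{theorem}
\label{thm:BM}
For non-empty closed upper sets $A_0,A_1$ and for $0<\beta<1$,
\[
\pr\{\bm{S}\in(1-\beta)A_0+\beta A_1\}\ge\pr(\bm{S}\in A_0)^{1-\beta}\pr(\bm{S}\in A_1)^{\beta}.
\]
\end{theorem}

\begin{corollary}
\label{cor:lc}
\begin{enumerate}[(i)]
\item The function $\bm{y}\mapsto\pr(\bm{S}\ge\bm{y})$ is log-concave on $[0,\infty)^d$.
\item Let $\rho:[0,\infty)^d\to[0,\infty)$ be convex, non-decreasing and homogeneous of order one, for instance a weighted sum. Then $r\mapsto\pr\{\rho(\bm{Y})\le1/r\}$ is log-concave and $t\mapsto\pr\{\rho(\bm{Y})\le t\}^t$ is non-decreasing on $(0,\infty)$.
\end{enumerate}
\end{corollary}

\begin{remark}
\label{rk:counter}
Markov trees do not inherit log-concavity from their edges in general. Let $X_2$ have density $2s$ on $(0,1)$, and given $X_2$ let $X_1$ and $X_3$ be independent and uniform on $(0,X_2)$. Both adjacent pairs are uniform on a triangle, so they have log-concave densities. Yet
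\[
\pr(X_1\ge x,X_3\ge x)=1-4x+3x^2-2x^2\log x,
\]
and the second derivative of the logarithm of this function tends to $+\infty$ as $x\downarrow0$.
\end{remark}

\subsection{Other edge distributions}

For part~(i) of Corollary~\ref{cor:lc}, what excludes the behaviour in Remark~\ref{rk:counter} is the exponential scale. Max-stability can be dropped altogether.

\begin{theorem}
\label{thm:closure}
Let $U_1\cup U_2=V$ and $U_1\cap U_2=\{o\}$. Let $\bm{T}=(T_v,v\in V)$ be any random vector with unit exponential margins such that $\bm{T}_{U_1}$ and $\bm{T}_{U_2}$ are conditionally independent given $T_o$. If $\bm{T}_{U_1}$ and $\bm{T}_{U_2}$ have log-concave survival functions, then so has $\bm{T}$.
\end{theorem}

By induction, the copula of a Markov tree with continuous margins is logexp-concave if and only if the copulas on its edges are. Passing to a margin shows that the bivariate logexp-concave copulas form a semigroup under the Markov product. This semigroup contains the extreme value copulas, which are not closed under that product (Example~\ref{eg:AL}).

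\section{The two limits}
\label{sec:limits}

\subsection{From the attractor to the worst case}

For $\bm{s}\in[0,\infty)^d$ and any root $u\in V$, put
\begin{equation}
\label{eq:h}
h(\bm{s})=\sum_{\{a,b\}\in E}\ell_{ab}(s_a,s_b)-\sum_{v\in V}(\deg v-1)s_v
=s_u+\sum_{(a,b)\in E_u}\{\ell_{ab}(s_a,s_b)-s_a\}.
\end{equation}
This function is convex and homogeneous, and $\max_vs_v\le h(\bm{s})\le\sum_vs_v$. It need not be monotone. Its largest non-decreasing minorant is
\begin{equation}
\label{eq:bar}
\bar\ell(\bm{y})=\min_{\bm{s}\ge\bm{y}}h(\bm{s}).
\end{equation}

\begin{proposition}
\label{pro:gamma}
For a non-empty closed upper set $A$, with $h_A=\min_Ah$,
\[
e^{-h_A}\le\pr(\bm{S}\in A)\le e^{-h_A}\sum_{j=0}^{d-1}\frac{h_A^j}{j!}.
\]
\end{proposition}

\begin{theorem}
\label{thm:main}
For every tree, every choice of max-stable edges and every $\bm{y}\in[0,\infty)^d$, the function $t\mapsto\ell_t(\bm{y})$ is convex and non-increasing, with limit $\ell^M(\bm{y})$ at infinity. At the other end,
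\[
\lim_{t\to0}\ell_t(\bm{y})=\bar\ell(\bm{y})=\max_{\ell\in\LL}\ell(\bm{y}).
\]
\end{theorem}

Under a max-stable model with the given edges, the probability that some component exceeds its threshold $x_v$ is therefore at most $1-\exp\{-\bar\ell(1/\bm{x})\}$, and this value is attained. The program~\eqref{eq:bar} uses the same bivariate input as $G_M$, so its value can be reported next to the tree-based approximation. The theorem also tells us when the two agree.

\begin{corollary}
\label{cor:rigid}
We have $\ell\le\ell^M$ for all $\ell\in\LL$ if and only if $\bm{Y}$ is max-stable.
\end{corollary}

\citet{HPS24} select the tree by maximizing $\sum_{\{a,b\}\in E}\lambda_{ab}$. This is the same as minimizing the Hunter--Worsley bound $h(\bm{1})$ on the extremal coefficient $\ell(\bm{1})$. We can now say when that bound is exact.

\begin{corollary}
\label{cor:hunter}
Suppose that every $\ell_{ab}$ is symmetric and is differentiable at $(1,1)$. Then $\max_{\ell\in\LL}\ell(\bm{1})=d-\sum_{\{a,b\}\in E}\lambda_{ab}$ if and only if $\sum_{b:\{v,b\}\in E}\lambda_{vb}\le2$ for every node $v$.
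\end{corollary}

\subsection{Least dependent distributions}

The maximizer in Theorem~\ref{thm:main} may depend on $\bm{y}$. A single one works for all $\bm{y}$ exactly when $\bar\ell$ is a stable tail dependence function. In that case the Markov tree has two max-stable limits.

Suppose that $\tree$ is the path $1,2,\ldots,d$. Let $Q_v$ be the quantile function of $M_{v,v+1}$ and let $\Psi_v(p)=\int_0^pQ_v$. Define non-decreasing functions $R_v:[0,d]\to[0,1]$ as follows. First, $R_1(\tau)=\min(\tau,1)$. Next, $R_{v+1}$ equals $\Psi_v\circ R_v$ on $[0,v]$, goes linearly from $\Psi_v(1)$ to $1$ on $[v,v+1]$, and equals $1$ afterwards.

\begin{theorem}
\label{thm:path}
\begin{enumerate}[(i)]
\item If $\tree$ is a path, then $\bar\ell\in\LL$ and $\bar\ell(\bm{y})=\int_0^d\max_v\{y_vR_v'(\tau)\}\dd\tau$.
\item If some node $u$ has three neighbours $b$ for which $M_{ub}$ has no atoms, then $\bar\ell$ is not a stable tail dependence function.
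\end{enumerate}
Hence $\LL$ has a largest element for all choices of the edges if and only if $\tree$ is a path.
\end{theorem}

For the two end nodes, part~(i) composes the functions $\Psi_v$. In the language of hypothesis testing, this special case is the group privacy bound of \citet{DRS22}. Like that bound, the proof rests on repeated use of the Neyman--Pearson lemma.

\subsection{Examples}

\begin{example}[H\"usler--Reiss model]
\label{eg:HR}
Let $\log M_{ab}$ be normal with variance $\gamma_{ab}>0$ and mean $-\gamma_{ab}/2$. On a path, $\Psi_v(p)=\Phi\{\Phi^{-1}(p)-\gamma_{v,v+1}^{1/2}\}$, where $\Phi$ is the standard normal distribution function. Theorem~\ref{thm:path} gives
\[
\bar\ell(\bm{y})=\int_{\R}\max_v\{y_v\Phi'(z-z_v)\}\dd z,\qquad z_v=\sum_{i<v}\gamma_{i,i+1}^{1/2},
\]
which is Smith's Gaussian storm model. Both limits are thus H\"usler--Reiss distributions. As $t\to\infty$ the variogram is additive along the path, and as $t\to0$ its square root is. For four nodes with all edge parameters equal to $4$, the attractor has $\lambda_{14}=2\{1-\Phi(\sqrt3)\}\approx0.083$. The smallest value among all max-stable distributions with these edges is $2\{1-\Phi(3)\}\approx0.0027$.

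Next take a star with $m$ leaves, common parameter $\gamma$ and common coefficient $\lambda$. Then $\bar\ell(\bm{1})$ is the minimum of $s+m\{\ell_{ab}(s,1)-s\}$ over $s\ge1$. If $m\lambda\ge2$, it is attained where $\dot\ell_{ab}(s,1)=1-1/m$, and
\[
\bar\ell(\bm{1})=m\,\Phi\{\gamma^{1/2}-\Phi^{-1}(1-1/m)\}.
\]
This is $m^{o(1)}$ as $m\to\infty$, while the Hunter--Worsley bound is $1+m(1-\lambda)$. For $m=30$ and $\gamma=1$, the two values are about $6.1$ and $12.5$.
\end{example}

\begin{example}[Asymmetric logistic model]
\label{eg:AL}
Let $\ell_{ab}(x,y)=x+y-\min(\psi_ax,\psi_by)$ on the path $1,2,3$, with $(\psi_1,\psi_2,\psi_3)=(1,1/2,1)$. Integrating~\eqref{eq:kernel} gives $\pr(S_1\ge r,S_3\ge r)=(1+r/2)e^{-2r}$, so
\[
\ell_t(1,0,1)=2-t\log\{1+1/(2t)\}.
\]
This decreases from $2$ to $\ell^M(1,0,1)=3/2$. The worst case $2$ is attained by $(\xi_1,\max(\xi_1,\xi_3)/2,\xi_3)$, where $\xi_1$ and $\xi_3$ are independent unit-Fr\'echet variables.
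\end{example}

\section{Application}
\label{sec:app}

Let $(Y_i)_{i\ge1}$ be a stationary Markov chain with unit-Fr\'echet margins whose consecutive pairs are max-stable, with stable tail dependence function $\ell_{12}$ and coefficient $\lambda$. Let $M_1,M_2,\ldots$ be independent copies of $M_{12}$. The tail chain expression for the extremal index \citep{S92,P94} is
\[
\theta=\E\Big\{\Big(1-\sup_{i\ge1}M_1\cdots M_i\Big)_+\Big\}.
\]
Clustering at the levels met in practice can differ markedly from its limit; see \citet{AT00}. At a fixed level $t$, the exponent that governs long-run maxima is
\[
\theta(t)=\lim_{n\to\infty}\frac{\log\pr(\max_{i\le n}Y_i\le t)}{n\log\pr(Y_1\le t)}.
\]

\begin{theorem}
\label{thm:index}
The limit $\theta(t)$ exists for all $t>0$. It is convex and non-increasing in $t$, with
\[
\lim_{t\to0}\theta(t)=1-\lambda,\qquad\lim_{t\to\infty}\theta(t)=\theta.
\]
\end{theorem}

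In this whole class of time series models, clustering as measured by $\theta(t)$ can therefore only strengthen as the level rises. Using $\theta$ at a finite level never overstates the long-run rate at which a first exceedance occurs, and using $1-\lambda$ never understates it.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\section{Appendix}
\label{sec:proofs}

\subsection{Proofs for Section~\ref{sec:logconcave}}

\begin{proof}[Proof of Theorem~\ref{thm:cone}]
We first glue two marked cones $K_1$ and $K_2$ whose index sets $U_1$ and $U_2$ share exactly one element $o$. Let $N_j$ be the kernel of the linear form of $K_j$. Identify the ambient space of $K_j$ with $\R\times N_j$ in such a way that the mark of $o$ is $(1,0)$ and the linear form is the first coordinate. Since $K_j$ is closed and stable under adding positive multiples of $(1,0)$, it is an epigraph:
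\[
K_j=\{(r,w_j):r\ge g_j(w_j)\},\qquad g_j:N_j\to[0,\infty].
\]
Write $\phi^j_v$ for its functions in Definition~\ref{def:cone}. Then $\phi^j_o(r,w_j)=r-g_j(w_j)$. The change of variables $(r,w_j)\mapsto(\phi_o^j,w_j)$ preserves Lebesgue measure. Under the exponential measure on $K_j$, therefore, $\phi_o^j$ and $w_j$ are independent, the first is unit exponential, and the second has density proportional to $e^{-g_j}$.

Embed the two spaces in $\XX=\R\times N_1\times N_2$ as $\{w_2=0\}$ and $\{w_1=0\}$. Keep all marks, let $c(r,w_1,w_2)=r$, and put
\[
K=K_1+K_2=\{(r,w_1,w_2):r\ge g_1(w_1)+g_2(w_2)\}.
\]
This cone is polyhedral and spans $\XX$, and $c$ is positive on $K\setminus\{0\}$. It is thus a marked cone, with $\phi_o=r-g_1(w_1)-g_2(w_2)$. By the same change of variables, $\phi_o$, $w_1$ and $w_2$ are independent under the exponential measure on $K$, and they have the laws just described. For $v\in U_1$ and $t\ge0$, we have $(r,w_1,w_2)-tk_v\in K$ if and only if $(r-g_2(w_2),w_1)-tk_v\in K_1$. Together with the symmetric statement, this gives
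\[
\phi_v(r,w_1,w_2)=\phi_v^j\big(\phi_o+g_j(w_j),w_j\big),\qquad v\in U_j,\quad j=1,2.
\]
So $(\phi_v,v\in U_j)$ has the law represented by $K_j$ and is a function of $(\phi_o,w_j)$. In particular, the two subvectors are conditionally independent given $\phi_o$.

Now start from the orthant of one edge, and attach the other edges one leaf at a time by this operation. The represented law is that of $\bm{S}$. The successive embeddings define the maps $\iota_e$. They preserve marks and linear forms and send each cone into the next, which proves~\eqref{eq:iota}.
\end{proof}

\begin{lemma}
\label{lem:approx}
If $\ell^n_{ab}\to\ell_{ab}$ pointwise on every edge, then the corresponding vectors $\bm{S}^n$ converge in distribution to $\bm{S}$.
\end{lemma}

\begin{proof}
We use induction on the number of nodes, the case of one node being trivial. Let $b$ be a leaf with neighbour $a$, let $U=V\setminus\{b\}$, and fix $\bm{y}>\bm{0}$. Write $\pi(s)$ for the right-hand side of~\eqref{eq:kernel} at $x=y_b$, and $\pi_n(s)$ for its analogue. These functions take values in $[0,1]$, and
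\[
\pr(\bm{S}^n>\bm{y})=\E\{\pi_n(S_a^n);\,\bm{S}^n_U>\bm{y}_U\}.
\]
Convergence of convex functions implies convergence of their derivatives wherever the limit is differentiable. So $\pi_n\to\pi$ almost everywhere. As $S_a^n$ is unit exponential for all $n$, replacing $\pi_n$ by $\pi$ changes the expectation by $o(1)$. The function $\pi$ has at most countably many discontinuities, and $\bm{S}_U$ has continuous margins. The induction hypothesis now gives $\pr(\bm{S}^n>\bm{y})\to\pr(\bm{S}>\bm{y})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:BM}]
We use the following consequence of the Pr\'ekopa--Leindler inequality \citep{P73,BL76}. If $X$ has a log-concave density and $B_0,B_1,B$ are Borel sets with $(1-\beta)B_0+\beta B_1\subseteq B$, then $\pr(X\in B)\ge\pr(X\in B_0)^{1-\beta}\pr(X\in B_1)^\beta$.

The set $A=(1-\beta)A_0+\beta A_1$ is an upper set. It is closed, being a sum of closed subsets of the orthant. For $\eps>0$, let $O_j\supseteq A_j$ be the open set of those $\bm{s}\in\R^d$ for which $\bm{s}+\eps\bm{1}>\bm{a}$ for some $\bm{a}\in A_j$. Choose max-linear edges converging to the given ones, and represent $\bm{S}^n$ as $\bm\phi(X)$ by Theorem~\ref{thm:cone}. If $\bm\phi(x_j)\in O_j$ for $j=0,1$, then $\bm\phi\{(1-\beta)x_0+\beta x_1\}+\eps\bm{1}\in A$ by concavity. Since $X$ has a log-concave density,
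\[
\pr(\bm{S}^n+\eps\bm{1}\in A)\ge\pr(\bm{S}^n\in O_0)^{1-\beta}\pr(\bm{S}^n\in O_1)^\beta.
\]
By Lemma~\ref{lem:approx} and the portmanteau theorem, the same holds for $\bm{S}$. Replace $O_j$ by its subset $A_j$, and let $\eps\downarrow0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lc}]
For (i), apply Theorem~\ref{thm:BM} to translated orthants. For (ii), let $A$ be the closure of $\{\bm{s}>\bm{0}:\rho(1/\bm{s})\le1\}$. This is a non-empty convex upper set, and taking the closure adds no point of $(0,\infty)^d$. Put $f(r)=-\log\pr(\bm{S}\in rA)=-\log\pr\{\rho(\bm{Y})\le1/r\}$. As $(1-\beta)r_0A+\beta r_1A=\{(1-\beta)r_0+\beta r_1\}A$, the function $f$ is convex. Since $f(0+)=0$, the ratio $f(r)/r$ is non-decreasing. Take $r=1/t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closure}]
We differentiate twice along a line, in the manner of \citet{BL76}. The integrand below need not be log-concave, so their theorem does not apply directly.

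Let $\tau\mapsto\bm{y}(\tau)\in[0,\infty)^d$ be affine on a bounded open interval $I$. For $j=1,2$, put
\[
L_j(s,\tau)=-\log\pr\{T_o\ge s,\ \bm{T}_{U_j}\ge\bm{y}_{U_j}(\tau)\},\qquad(s,\tau)\in\R\times I.
\]
The function $\bm{z}\mapsto-\log\pr(\bm{T}_{U_j}\ge\bm{z})$ is convex and non-decreasing, and it equals $z_v$ on the $v$th axis. It therefore lies between $\max_vz_v$ and $\sum_vz_v$. We obtain $L_j$ by inserting the convex function $\max\{s,y_o(\tau)\}$ in coordinate $o$ and affine functions elsewhere. Hence
\begin{equation}
\label{eq:Lprop}
L_j\text{ is convex and }L_j(s,\tau)-\max(s,0)\text{ is bounded.}
\end{equation}
In particular, $p_j=\partial_sL_j$ increases from $0$ to $1$ in $s$. It vanishes for $s<0$, and $\pr\{\bm{T}_{U_j}\ge\bm{y}_{U_j}(\tau)\mid T_o=s\}=e^{s-L_j}p_j$ for almost every $s>0$. By conditional independence,
\begin{equation}
\label{eq:F}
F(\tau):=\pr\{\bm{T}\ge\bm{y}(\tau)\}=\int_\R e^{s-L_1-L_2}p_1p_2\dd s.
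\end{equation}
We show that this integral is log-concave for all functions $L_1,L_2$ satisfying~\eqref{eq:Lprop}.

Convolve $L_j$ with a Gaussian kernel in $s$ and with a smooth compactly supported kernel in $\tau$, shrinking $I$ accordingly. This preserves~\eqref{eq:Lprop}, uniformly for small bandwidths. As the bandwidths tend to zero, $L_j$ is recovered pointwise, and for each $\tau$ the derivative $p_j$ is recovered for almost every $s$. The integrands are uniformly $O(e^{-|s|})$, so the integrals converge. We may thus assume that $L_j$ is smooth, that its derivatives of every positive order are bounded, and that $\partial_s^2L_j>0$. Write
\[
A_j=\partial_s^2L_j,\quad B_j=\partial_s\partial_\tau L_j,\quad C_j=\partial_\tau^2L_j,\quad q_j=1-p_j,\quad D=p_1+p_2-1.
\]

Fix $\tau_0$. The function $D(\cdot,\tau_0)$ goes from $-1$ to $1$ with positive derivative, so it has a unique zero $s_0$, which is simple. Put
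\[
\kappa=\partial_\tau(L_1+L_2)(s_0,\tau_0),\qquad r=\partial_\tau(L_1+L_2)-\kappa,\qquad w=e^{\kappa\tau+s-L_1-L_2}.
\]
At $\tau=\tau_0$, the ratio $z=r/D$ extends to a smooth bounded function of $s$. We have $\partial_sw=-Dw$, $\partial_\tau w=-rw$, $D-p_1=-q_2$ and $D-p_2=-q_1$. At $\tau=\tau_0$, this gives
\begin{align*}
w^{-1}\partial_\tau^2(wp_1p_2)&=(r^2-C_1-C_2)p_1p_2-2r(B_1p_2+B_2p_1)\\
&\qquad+p_2\partial_sC_1+p_1\partial_sC_2+2B_1B_2,\\
w^{-1}\partial_s\{w(C_1p_2+C_2p_1)\}&=p_2\partial_sC_1+p_1\partial_sC_2+C_1A_2+C_2A_1-D(C_1p_2+C_2p_1),\\
w^{-1}\partial_s(wp_1p_2rz)&=-r^2p_1p_2+2zp_1p_2(B_1+B_2)-z^2(A_1p_2q_2+A_2p_1q_1).
\end{align*}
The first expression minus the second plus the third equals
\[
-p_2q_2(A_1z^2-2B_1z+C_1)-p_1q_1(A_2z^2-2B_2z+C_2)-(A_1C_2+A_2C_1-2B_1B_2).
\]
All three brackets are non-negative, because $A_j,C_j\ge0$ and $B_j^2\le A_jC_j$. Multiply by $w$ and integrate over $s$. The two derivatives in $s$ integrate to zero, so the positive function $e^{\kappa\tau}F(\tau)$ has a non-positive second derivative at $\tau_0$. Therefore $(\log F)''(\tau_0)\le0$.
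\end{proof}

\subsection{Proofs for Sections~\ref{sec:limits} and~\ref{sec:app}}

\begin{proof}[Proof of Proposition~\ref{pro:gamma}]
For the lower bound, it suffices to show that $\pr(\bm{S}\ge\bm{s})\ge e^{-h(\bm{s})}$ for all $\bm{s}$. By Lemma~\ref{lem:approx}, we may assume that the edges are max-linear. In the space of Theorem~\ref{thm:cone}, consider the point
\[
x=\sum_{e=\{a,b\}\in E}\iota_e(s_a\alpha^{e,a}\vee s_b\alpha^{e,b})-\sum_{v\in V}(\deg v-1)s_vk_v.
\]
By~\eqref{eq:iota}, $c(x)=h(\bm{s})$ and, for every $u\in V$,
\[
x-s_uk_u=\sum_{e=(a,b)\in E_u}\iota_e\{(s_b\alpha^{e,b}-s_a\alpha^{e,a})_+\}\in K.
\]
So $x\in K$ and $x+K\subseteq\{\bm\phi\ge\bm{s}\}$, and~\eqref{eq:translate} gives the claim.

For the upper bound, fix a root $u$ and write $h(\bm{S})=S_u+\sum_{(a,b)\in E_u}\Delta_b$, where $\Delta_b=\ell_{ab}(S_a,S_b)-S_a$. By~\eqref{eq:kernel}, for almost every $s$ we have $\pr(S_b>x\mid S_a=s)\le e^{s-\ell_{ab}(s,x)}$ for all rational $x>0$, and hence for all $x\ge0$. The function $x\mapsto\ell_{ab}(s,x)-s$ is continuous and non-decreasing from $0$ to $\infty$. Taking the largest $x$ at which it equals $r$, we obtain $\pr(\Delta_b>r\mid S_a=s)\le e^{-r}$ for all $r\ge0$.

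Reveal the nodes in an order in which parents come first. By the Markov property, each $\Delta_b$ is, given the earlier nodes, stochastically smaller than a unit exponential variable. So $h(\bm{S})$ is stochastically smaller than a sum $\Gamma_d$ of $d$ independent unit exponential variables. Therefore $\pr(\bm{S}\in A)\le\pr\{h(\bm{S})\ge h_A\}\le\pr(\Gamma_d\ge h_A)$, which is the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Corollary~\ref{cor:lc}(i), the function $f(r)=-\log\pr(\bm{S}\ge r\bm{y})$ is convex, and $f(0)=0$. So $\ell_t(\bm{y})=tf(1/t)$ is convex and non-increasing. The limit at infinity was recalled in Section~\ref{sec:prelim}. Proposition~\ref{pro:gamma} and the inequality $\sum_{j<d}x^j/j!\le(1+x)^{d-1}$ give
\[
0\le\bar\ell(\bm{y})-\ell_t(\bm{y})\le(d-1)\,t\log\{1+\bar\ell(\bm{y})/t\},
\]
which identifies the limit at zero.

For any real numbers $z_v$, following the path from $u$ to a maximizing node shows that $\max_vz_v\le z_u+\sum_{(a,b)\in E_u}(z_b-z_a)_+$. Let $\ell\in\LL$, put $z_v=s_vZ_v$ with $\bm{Z}$ as in~\eqref{eq:stdf}, and take expectations. This gives $\ell(\bm{y})\le\ell(\bm{s})\le h(\bm{s})$ for $\bm{s}\ge\bm{y}$. Hence $\ell\le\bar\ell$, and it remains to find $\ell\in\LL$ with $\ell(\bm{y})\ge\bar\ell(\bm{y})$.

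\emph{Max-linear edges.} In the cone of Theorem~\ref{thm:cone}, consider the linear program
\[
m=\min\{c(x):x-y_vk_v\in K\text{ for all }v\in V\}.
\]
It has the same form as the dual problem of optimal state discrimination \citep{YKL75}. It is feasible, with $x=\sum_vy_vk_v$, and bounded below by zero. If $x$ is optimal, then $x/t+K\subseteq\{\bm\phi\ge\bm{y}/t\}$, so $\ell_t(\bm{y})\le m$ by~\eqref{eq:translate}. Letting $t\to0$ gives $\bar\ell(\bm{y})\le m$. By linear programming duality, there are linear forms $f_u$, $u\in V$, non-negative on $K$, such that
\[
\sum_{u\in V}f_u=c,\qquad\sum_{u\in V}y_uf_u(k_u)=m.
\]

We use these forms to split each edge into $d$ parts. Let $f_{u,e,i}$ be the value of $f_u\circ\iota_e$ at the $i$th unit vector, and let $w_{uv}=f_u(k_v)$. By~\eqref{eq:iota},
\[
f_{u,e,i}\ge0,\qquad\sum_uf_{u,e,i}=1,\qquad\sum_uw_{uv}=1,\qquad\sum_if_{u,e,i}\,\alpha_i^{e,v}=w_{uv}\quad(v\in e).
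\]
The last sum is the same for all edges $e$ containing $v$, which will allow us to join the parts along the tree. For $e=\{a,b\}$, there is a bivariate stable tail dependence function $\ell_{u,e}$ with
\[
\sum_if_{u,e,i}\max(\alpha_i^{e,a}z_a,\alpha_i^{e,b}z_b)=\ell_{u,e}(w_{ua}z_a,w_{ub}z_b).
\]
If $w_{ua}w_{ub}>0$, this identity defines it. Otherwise the left-hand side equals $w_{ua}z_a+w_{ub}z_b$, and any choice will do. Let $\ell_u^M$ be the function~\eqref{eq:ellM} built from the edges $(\ell_{u,e},e\in E)$, and put
\[
\ell(\bm{z})=\sum_{u\in V}\ell_u^M(w_{u1}z_1,\ldots,w_{ud}z_d).
\]
This corresponds to the componentwise maximum of $d$ independent rescaled max-stable vectors. It is a stable tail dependence function because $\sum_uw_{uv}=1$. Its margin on $\{a,b\}$ is $\ell_{ab}$ because $\sum_uf_{u,e,i}=1$. Finally, $\ell(\bm{y})\ge\sum_uw_{uu}y_u=m\ge\bar\ell(\bm{y})$.

\emph{General edges.} Take max-linear edges converging to the given ones, with functions $h_n$ as in~\eqref{eq:h}. The previous step provides stable tail dependence functions $\ell^n$ with these edges and points $\bm{s}^n\ge\bm{y}$ such that $\ell^n(\bm{y})=h_n(\bm{s}^n)$. The points are bounded, since $\max_vs^n_v\le h_n(\bm{s}^n)\le\sum_vy_v$. Along a subsequence, $\ell^n\to\ell\in\LL$ and $\bm{s}^n\to\bm{s}\ge\bm{y}$. As $h_n\to h$ locally uniformly, $\ell(\bm{y})=h(\bm{s})\ge\bar\ell(\bm{y})$.
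\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:rigid} and~\ref{cor:hunter}]
The vector $\bm{Y}$ is max-stable if and only if $\ell_t$ does not depend on $t$. By Theorem~\ref{thm:main}, this is equivalent to $\ell^M=\bar\ell$, which proves the first corollary.

For the second, symmetry and Euler's identity give $\dot\ell_{ab}(1,1)=1-\lambda_{ab}/2$. The $v$th partial derivative of $h$ at $\bm{1}$ is thus $1-\frac12\sum_{b:\{v,b\}\in E}\lambda_{vb}$. The convex function $h$ attains its minimum over $\{\bm{s}\ge\bm{1}\}$ at $\bm{1}$ if and only if all these derivatives are non-negative. Finally, $h(\bm{1})=d-\sum_{\{a,b\}\in E}\lambda_{ab}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
(i) By induction and the substitution rule for monotone absolutely continuous functions, each $R_v$ is absolutely continuous with $R_v(0)=0$ and $R_v(v)=1$, and $R_{v+1}'=Q_v(R_v)R_v'$ almost everywhere on $[0,v]$, with $\infty\cdot0=0$. So $\ell^*(\bm{y})=\int_0^d\max_v(y_vR_v')$ is a stable tail dependence function. Its margin on $\{v,v+1\}$ is
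\[
\int_0^1\max\{x,yQ_v(p)\}\dd p+y\{1-\Psi_v(1)\}=x+y-\E\{\min(x,yM_{v,v+1})\}.
\]
By~\eqref{eq:M}, $\ell^*\in\LL$. In view of Theorem~\ref{thm:main}, it suffices to show that $\ell\le\ell^*$ for every $\ell\in\LL$.

Represent $\ell$ as in~\eqref{eq:stdf}, and define probability measures by $P_v(C)=\E(Z_v;C)$. By~\eqref{eq:M}, $\E\{\min(xZ_v,Z_{v+1})\}=\E\{\min(x,M_{v,v+1})\}$ for all $x\ge0$. So $Z_{v+1}/Z_v$ has quantile function $Q_v$ under $P_v$. Its integral over an event of probability $p$ is at least $\int_0^pQ_v$, and hence
\begin{equation}
\label{eq:NP}
P_{v+1}(C)\ge\int_C\frac{Z_{v+1}}{Z_v}\dd P_v\ge\Psi_v\{P_v(C)\}\qquad\text{for every event }C.
\end{equation}

Let $J$ be the first index at which $y_vZ_v$ is maximal. We construct $0=\tau_0\le\tau_1\le\dots\le\tau_d$ such that, for $v\in V$,
\[
R_v(\tau_{v-1})\le P_v(J\le v-1),\qquad\tau_v\le v,\qquad R_v(\tau_v)=P_v(J\le v).
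\]
The first relation is trivial for $v=1$. If it holds for $v$, the intermediate value theorem provides $\tau_v\in[\tau_{v-1},v]$ satisfying the third. For $v<d$, inequality~\eqref{eq:NP} then gives $R_{v+1}(\tau_v)=\Psi_v\{P_v(J\le v)\}\le P_{v+1}(J\le v)$, which is the first relation for $v+1$. Consequently,
\[
\ell(\bm{y})=\sum_vy_vP_v(J=v)\le\sum_vy_v\{R_v(\tau_v)-R_v(\tau_{v-1})\}\le\ell^*(\bm{y}).
\]

(ii) Let $b_1,b_2,b_3$ be the three neighbours, and let $F_i$ be the distribution function of $M_{ub_i}$. Take $y_u=r$, $y_{b_i}=1/x_i$ with $x_i>0$, and $y_v=0$ otherwise. In~\eqref{eq:h} with root $u$, the terms of the edges $(u,b_i)$ are non-decreasing in $s_{b_i}$. The terms of all other edges are non-negative, and they vanish when the remaining coordinates are zero. So
\[
\bar\ell(\bm{y})=\min_{s\ge r}\Big\{\sum_{i=1}^3\ell_{ub_i}(s,1/x_i)-2s\Big\}.
\]
By convexity, the right-hand derivative at $r=1$ is $\{F_1(x_1)+F_2(x_2)+F_3(x_3)-2\}_+$. If $\bar\ell$ had the form~\eqref{eq:stdf}, this derivative would equal $P_u(Z_{b_i}\le x_iZ_u,\ i=1,2,3)$ for all $x_1,x_2,x_3$. Letting some of the $x_i$ tend to infinity gives the probabilities of the single events and of their pairwise intersections. Choosing $x_i$ with $F_i(x_i)=1/2$, we would obtain three events of probability $1/2$ whose pairwise intersections are null. This is impossible.
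\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:index}]
Let $b_n(t)=-t\log\pr(\max_{i\le n}Y_i\le t)$, which is $\ell_t(\bm{1})$ for the path with $n$ nodes. The ratio defining $\theta(t)$ is $b_n(t)/n$. The right-hand side of~\eqref{eq:kernel} is non-decreasing in $s$, so the forward and backward kernels of the chain $S_i=1/Y_i$ are stochastically increasing \citep[see also][]{G00}. Given $S_n=s$, the events $\{\min_{i\le n}S_i\ge1/t\}$ and $\{\min_{n<i\le n+m}S_i\ge1/t\}$ are thus independent, with probabilities that are non-decreasing in $s$. Chebyshev's association inequality gives $b_{n+m}(t)\le b_n(t)+b_m(t)$. By Fekete's lemma, $\theta(t)$ exists and equals $\inf_nb_n(t)/n$. As a pointwise limit, it is convex and non-increasing by Theorem~\ref{thm:main}.

The sequence $b_n(\infty)=\inf_tb_n(t)=\lim_{t\to\infty}b_n(t)$ is also subadditive. Exchanging two infima and using~\eqref{eq:ellM}, we find
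\[
\lim_{t\to\infty}\theta(t)=\inf_n\frac{b_n(\infty)}{n}=\lim_{n\to\infty}\frac1n\sum_{j=0}^{n-1}\E\Big\{\Big(1-\max_{1\le i\le j}M_1\cdots M_i\Big)_+\Big\}=\theta.
\]

For the other limit, let $(p,q)$ be a subgradient of $\ell_{12}$ at $(1,1)$. Then $p,q\ge0$, $p+q=2-\lambda$ and $\ell_{12}(x,y)\ge px+qy$. For $n\ge2$ and $\bm{s}\ge\bm{1}$,
\[
h(\bm{s})\ge ps_1+qs_n+(1-\lambda)\sum_{1<i<n}s_i\ge1+(n-1)(1-\lambda)=h(\bm{1}).
\]
So $\bar\ell(\bm{1})=1+(n-1)(1-\lambda)$, and $\theta(t)\le1-\lambda$. For $0<\eps<1$, the Chernoff bound $\pr(\Gamma_n\ge x)\le\eps^{-n}e^{-(1-\eps)x}$ and Proposition~\ref{pro:gamma} give $\theta(t)\ge(1-\eps)(1-\lambda)+t\log\eps$. Let $t\to0$ and then $\eps\to0$.
\end{proof}

\end{document}
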